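# Attainable Welfare Responses to Capacity Expansion in a Boundedly Rational Cournot Electricity Market

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ryan, Downward, Philpott and Zakeri gave examples in which added transmission or fuel transportation capacity lowers the welfare of a Cournot electricity market. For their model with linear demand, fixed reactances and boundedly rational generators, we determine all the ways in which welfare can depend on capacities. Call a response attainable if markets reproduce it to any accuracy on every finite set of expansion plans. We characterize attainability by an explicit system of inequalities. A bounded function of one capacity is attainable, up to an additive constant, exactly when it has finite 2-variation and a square-integrable derivative with respect to log capacity. For $k$ build-or-omit projects, every assignment of welfare values to the $2^k$ plans is attainable within a band of relative width $(\sqrt2/3+o(1))/\sqrt k$, and this constant is best possible. We also find the exact worst loss from raising capacities by a fraction $\varepsilon$, which is asymptotic to $\sqrt{\varepsilon/6}$ for small $\varepsilon$. The constructions use meshed grids that grow with the number of plans and the accuracy.

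**Index Terms**—Capacity expansion, Cournot equilibrium, Braess paradox, comparative statics.

## I. Introduction

Proposals to reinforce an electricity grid or its fuel supply are often compared by computing the equilibrium welfare under a few plans. Under perfect competition, welfare is a concave and nondecreasing function of the capacities, so a few computations say a great deal about the plans that were not examined. A planner who allows for market power needs to know how much of this structure remains.

Ryan et al. [1] combined a fuel network with the bounded rationality model of Yao, Adler and Oren [2]. They proved that an equilibrium exists and found small instances in which an expansion lowers welfare, by up to 3%. They also observed that, on the concave quadratic pieces of their welfare curves, capacity variance is harmful. A harmful transmission expansion had been reported in [3]. The underlying effect, that helping a minor Cournot firm can reduce welfare, appears in [4].

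Other work measures how large such effects can be. Roughgarden [5] did so for Braess's paradox in traffic networks. Networked Cournot equilibria and their efficiency are studied in [6] and [7], and a Braess-like effect for supply function bids in [8]. The closest quantitative result is that of Harks and von Falkenhausen [9], who showed that a positive price shock in a multimarket oligopoly with affine demand costs at most one sixth of welfare. These bounds compare two outcomes. We know of no earlier description of the whole dependence of equilibrium welfare on capacity.

This paper gives such a description for the boundedly rational model of [1], with linear demand and fixed reactances. Monotonicity and concavity are lost entirely. For example, any ranking of the subsets of a list of projects can occur. What survives is a limit on the sum of the *squared* welfare changes along a sequence of expansions. For one capacity, a weighted form of this limit is the only restriction, up to a constant factor.

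Several of our tools are standard. Writing a Cournot equilibrium as the solution of one optimization problem goes back at least to [10]. Our inequalities are of the kind used by Afriat [11] and in strongly convex interpolation [12]; revealed preference tests of Cournot behavior from prices and quantities are given in [13]. Our grids consist of Wheatstone bridges, whose role in transmission planning is discussed in [14].

Section II states the model, and Section III characterizes the attainable welfare tables. Section IV treats the welfare curve of one facility. Section V derives worst cases for combined projects, small expansions and unreliable capacity. Section VI concludes.

## II. Model and Notation

Table I lists the data of a *market*. All limits are finite and nonnegative, and at least one node has a load. Generator $i$ produces $y_i$, node $j$ consumes $q_j$, and $x_{gj}$ is the flow from fuel source $g$ to generator $j$. At nodes without a load, $q_j=0$. We write $|\cdot|$ for the Euclidean norm.

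**Table I. Model parameters**

| Parameter | Description |
|---|---|
| $a_j,\ b_j<0$ | Intercept and slope of inverse demand at load $j$ |
| $V_i$ | Capacity of generator $i$ |
| $D,\ K$ | Distribution factors and line limits of a lossless DC grid |
| $Z_g$ | Supply at fuel source $g$ |
| $c_{gj},\ U_{gj}$ | Unit cost and capacity of fuel arc $gj$ |
| $\beta=(-\sum_j 1/b_j)^{-1}$ | Magnitude of the slope of aggregate inverse demand |

An equilibrium of the game in [1] satisfies three conditions.

1. Given $y$, the fuel dispatcher minimizes $c\cdot x$ subject to
$$\sum_j x_{gj}\le Z_g,\qquad \sum_g x_{gj}=y_j,\qquad 0\le x\le U. \tag{1}$$
The multipliers of the equalities are the marginal fuel costs $\pi_j$.

2. Given $y$, the system operator maximizes $\sum_j(a_jq_j+\frac12b_jq_j^2)$ subject to
$$\sum_jq_j=\sum_jy_j,\qquad -K\le D(q-y)\le K. \tag{2}$$
Its multipliers determine the nodal prices $p_j$.

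3. Generator $i$ treats $\pi_i$ and the nodal price differences as fixed, and anticipates its effect on the price level. Thus $y_i$ maximizes $(p_i-\beta(y_i'-y_i)-\pi_i)y_i'$ over $0\le y_i'\le V_i$.

Define the total welfare and the potential by
$$TW=\sum_j\left(a_jq_j+\tfrac12b_jq_j^2\right)-c\cdot x,\qquad P=TW-\tfrac{\beta}{2}|y|^2. \tag{3}$$

**Lemma 1:** The equilibrium quantities are the maximizers of $P$ subject to (1), (2) and $0\le y\le V$. An equilibrium exists, and $y$, $q$ and $TW$ are unique.

*Proof:* All the problems are concave maximizations with linear constraints. The Karush–Kuhn–Tucker conditions for $P$ in $x$ and $q$ are those of the dispatcher and the operator. The derivative of the Lagrangian in $y_i$, apart from the bounds on $y_i$, is $p_i-\pi_i-\beta y_i$, as in the generator's problem. A maximizer exists because zero is feasible, $x$ and $y$ are bounded, and $P\to-\infty$ as $|q|\to\infty$. Strict concavity in $(y,q)$ and (3) give uniqueness. ∎

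We designate $k$ of the limits $K_l,U_{gj},Z_g,V_i$ as *facilities*. A *plan* $\kappa\in\mathbb R_+^k$ sets their capacities, and $TW(\kappa)$ is the resulting welfare. All other data, including reactances, stay fixed.

A function $w$ on a set of plans is **attainable** if, for every finite subset and every positive tolerance, some market has $TW$ within that tolerance of $w$ on the subset. A function on finitely many plans is called a *table*.

## III. Characterization of Attainable Tables

**Theorem 1:** A table $w_1,\dots,w_m$ on plans $\kappa^1,\dots,\kappa^m$ is attainable if and only if there are $\Phi_s\in\mathbb R$, $\lambda_s\in\mathbb R_+^k$ and $z_s=(\rho_s,\tau_s)$ with $0\le\rho_s\le\tau_s$ such that
$$w_s=\Phi_s+\tfrac12\rho_s^2, \tag{4}$$
$$\Phi_t+\tfrac12|z_t-z_s|^2\le\Phi_s+\lambda_s\cdot(\kappa^t-\kappa^s) \tag{5}$$
for $1\le s\le m$ and $0\le t\le m$, where $\kappa^0=0$, $\Phi_0=0$ and $z_0=0$. The approximating markets need only one load, and the type of each facility may be prescribed.

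*Proof:* See Appendix A.

In a market, $\Phi_s$ is the optimal potential and $\lambda_s$ is the vector of shadow prices of the facilities. The number $\tau_s$ is total output scaled by $\sqrt\beta$, and $\rho_s^2/\tau_s^2$ is the Herfindahl index.

Two consequences will be used repeatedly. Taking $t=0$ in (5) gives
$$\Phi_s-\lambda_s\cdot\kappa^s\ge\rho_s^2,\qquad \tfrac32\rho_s^2\le w_s,\qquad \Phi_s\le w_s\le\tfrac32\Phi_s. \tag{6}$$
Also,
$$\kappa^t\le\kappa^s\quad\Longrightarrow\quad\Phi_s-\Phi_t\ge\tfrac12(\rho_s-\rho_t)^2. \tag{7}$$

These relations explain the results below. A change in $\rho$ has a first-order effect on welfare in (4), but (7) requires only a second-order gain in potential to bring it about. Many reversals therefore fit within a fixed amount of potential.

## IV. Welfare Curves of a Single Facility

Let $k=1$. For $w:(0,\infty)\to\mathbb R$, define
$$\|w\|^2=\sup\sum_{j=2}^m\frac{\kappa_j+\kappa_{j-1}}{\kappa_j-\kappa_{j-1}}\big(w(\kappa_j)-w(\kappa_{j-1})\big)^2, \tag{8}$$
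where the supremum is over all finite sequences $0<\kappa_1<\dots<\kappa_m$.

Put $H(u)=w(\exp u)$. The weight of a step of logarithmic length $\Delta u$ is $\coth(\Delta u/2)$, and
$$\max\{1,\,2/\Delta u\}\le\coth(\Delta u/2)\le1+2/\Delta u. \tag{9}$$
By a lemma of F. Riesz [15], $\sup\sum(\Delta H)^2/\Delta u$ is finite exactly when $H$ is locally absolutely continuous with $H'\in L^2$, and it then equals $\int H'^2$. Hence $\|w\|<\infty$ exactly when $w$ is locally absolutely continuous and
$$\sup\sum(\Delta w)^2<\infty,\qquad\int_0^\infty\kappa\,w'(\kappa)^2\,d\kappa<\infty.$$
The first condition says that $w$ has finite 2-variation.

**Theorem 2:** Let $w:(0,\infty)\to\mathbb R$.

(a) If $w$ is attainable, each sum in (8) is at most $(2.2\max_jw(\kappa_j))^2$. In particular, $\|w\|\le2.2\sup w$.

(b) If $56\|w\|\le\inf w$, then $w$ is attainable.

Consequently, a bounded function becomes attainable after adding some constant if and only if (8) is finite for it.

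*Proof:* See Appendix B.

Every smooth shape on a compact range of positive capacities is therefore attainable after adding a constant. The theorem also determines how deep repeated paradoxes can be. Consider a capacity range whose endpoints have ratio $\exp L$. Let $\delta(n,L)$ be the supremum of those $\delta$ for which, in some market, welfare falls on each of $n$ nonoverlapping subintervals by at least $\delta$ times its (positive) value at the top of the range.

**Corollary 1:** For all $n\ge1$ and $L>0$,
$$\frac1{180}\min\Big\{\frac1{\sqrt n},\frac{\sqrt L}n\Big\}\le\delta(n,L)\le3.3\min\Big\{\frac1{\sqrt n},\frac{\sqrt L}n\Big\}.$$

*Proof:* See Appendix B.

Taking $L=n$ shows that the declines met while enlarging one line can add up to any multiple of the final welfare.

## V. Extreme Paradoxes

### A. Effect of Combining Projects

Suppose each of $k$ projects is either built or omitted, so that the plans form $\{0,1\}^k$. Let $\delta_k$ be the supremum of those $\delta$ for which *every* table $w:\{0,1\}^k\to[1-\delta,1]$ is attainable.

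**Theorem 3:** For every $k\ge1$,
$$\frac{2}{3(\sqrt{2k}+3)}\le\delta_k\le\frac{\sqrt{2k}+1}{3k}.$$
In particular, $\delta_k\sqrt k\to\sqrt2/3$.

*Proof:* See Appendix C.

With ten candidate fuel routes, the 1024 welfare values can thus be prescribed independently, to any accuracy, within a band of 8.9%. Every strict ranking of the plans occurs in some market. Without further information on the market, the welfare values of 1023 plans need not reveal whether the remaining one is the best or the worst.

### B. Effect of a Small Expansion

**Theorem 4:** If $\varepsilon>0$ and $\kappa\le\kappa'\le(1+\varepsilon)\kappa$, then
$$TW(\kappa')\ge(1-\Lambda)\,TW(\kappa),\qquad\Lambda=\frac1{3+\sqrt{9+6/\varepsilon}}.$$
For every $\varepsilon$ this constant is best possible, even with one facility.

*Proof:* See Appendix D.

For large $\varepsilon$, $\Lambda$ approaches the constant found in [9] for price shocks. Our interest is in small $\varepsilon$, where $\Lambda\sim\sqrt{\varepsilon/6}$. A 1% expansion can cost 3.6% of welfare, and a 0.01% expansion can cost 0.4%. For a single facility and nonnegative consumption, this square-root behavior requires loop flows.

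**Proposition 1:** Suppose the grid is a tree and $q\ge0$ at the initial equilibrium. For any fuel network, raising one capacity by a fraction $\varepsilon$ lowers welfare by at most a fraction $2\varepsilon$.

*Proof:* See Appendix D.

**Example 1.** Three nodes suffice to exceed this bound. Generators at nodes 1 and 2 have fuel costs 1891 and 0. Node 3 has inverse demand $2101-q$, so $\beta=1$. Lines 1–3, 1–2 and 2–3 have reactances 1, 99 and 100. Line 2–3 carries $(y_1+100y_2)/200$ and is limited to 5.5. Generator 2 has one fuel arc, of capacity $U$, and all other limits are ample.

**Table II. Equilibria in Example 1**

| $U$ | $y_1$ | $y_2$ | $p_1$ | $p_2$ | $p_3$ | $TW$ |
|---|---|---|---|---|---|---|
| 10 | 100 | 10 | 1991 | 1991 | 1991 | 35960 |
| 10.1 | 90 | 10.1 | 1981 | 10.9 | 2000.9 | 35110.095 |

Line 2–3 is at its limit in both rows of Table II, with shadow prices 0 and 3980. In both rows $p_1-y_1=1891$ and $p_2-y_2\ge0$, so they are equilibria. A 1% increase in the capacity to deliver free fuel lowers welfare by 2.36%.

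### C. Effect of Unreliable Capacity

On the concave quadratic pieces considered in [1], expected welfare decreases linearly in the variance of capacity. Over all markets, the effect can have either sign, and for the following distribution its largest size has the order of the fourth root of the relative variance.

**Corollary 2:** Let $0<\varepsilon<1$ and $\kappa>0$. Suppose a capacity $X$, observed before the market clears, equals $(1\pm\varepsilon)\kappa$ with equal probabilities. Then
$$|E[TW(X)]-TW(\kappa)|\le7\sqrt\varepsilon\,TW(\kappa).$$
For each $\varepsilon$ and either sign, there is a market in which the difference has that sign and magnitude at least $\sqrt\varepsilon\,TW(\kappa)/170$.

*Proof:* See Appendix B.

## VI. Conclusion

We characterized the attainable welfare responses to expansion in the model of [1] with linear demand and bounded rationality. Any ranking of finitely many build-or-omit plans can occur, and the sizes of the welfare differences obey square-root laws. Screening or interpolating among plans must therefore be justified by properties of the particular network.

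These are worst-case results. The general construction uses many generators and widely differing reactances, and we do not claim that it resembles an existing system. The constants in Theorem 2 and its corollaries are not optimized. We have not characterized the responses attainable on radial grids or with fully rational generators.

## Appendix A: Attainable Tables

*Necessity.* Fix a market. Let $\xi^s=(x^s,y^s,q^s)$ maximize $P$ under $\kappa^s$, and let $\xi^0=0$. Put
$$\Phi_s=P(\xi^s),\qquad\rho_s=\sqrt\beta\,|y^s|,\qquad\tau_s=\sqrt\beta\sum_iy_i^s.$$
Then (4) holds, and $\rho_s\le\tau_s$ because $y^s\ge0$.

Let $\mathcal L_s$ be $P$ plus the slacks of the facility constraints under $\kappa^s$, weighted by optimal multipliers. Let $\lambda_s$ collect these multipliers, adding the two directions in the case of a line. The point $\xi^s$ maximizes $\mathcal L_s$ subject to the remaining constraints, with value $\Phi_s$. Since $\mathcal L_s$ is quadratic,
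$$\mathcal L_s(\xi^t)\le\Phi_s-\tfrac\beta2|y^t-y^s|^2-\tfrac12\sum_j|b_j|(q_j^t-q_j^s)^2\le\Phi_s-\tfrac12|z_t-z_s|^2.$$
The second step uses the triangle inequality for $y$, and the Cauchy–Schwarz inequality with $\sum q_j=\sum y_j$ for $q$. Because $\xi^t$ is feasible under $\kappa^t$, we also have $\mathcal L_s(\xi^t)\ge\Phi_t+\lambda_s\cdot(\kappa^s-\kappa^t)$. This proves (5) for the table of a market.

Now take a convergent sequence of such tables. By (4) and the case $t=0$ of (5), the variables $\Phi_s$, $z_s$ and those $\lambda_{se}$ with $\kappa_e^s>0$ are bounded. Pass to a subsequence on which they converge. If the support of $\kappa^t$ lies in that of $\kappa^s$, then (5) involves only these variables and holds in the limit. The other inequalities hold once the remaining $\lambda_{se}$ are chosen large enough.

For sufficiency we need a grid that imposes prescribed linear constraints.

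**Lemma 2:** Let generators at nodes $1,\dots,n$ serve a load at node 0. For any finite list of linear functions $\ell(y)$, there is a DC grid with positive reactances in which each function, times a positive constant, is the flow on a separate line. The additional nodes have no injections.

*Proof:* Call $0,\dots,n$ the terminals. Their injection vector $\iota=(-\sum y_i,\,y)$ has zero sum, so we can write $\ell(y)=h\cdot\iota$ where $h$ also has zero sum. Choose positive probability vectors $\alpha,\alpha'$ on the terminals with $\alpha-\alpha'=\gamma h$ for some $\gamma>0$.

Add two nodes $A,B$, joined by a line of susceptance $\chi$. Join them to each terminal $i$ with susceptances $\chi\alpha_i$ and $\chi\alpha_i'$, respectively. If $\vartheta$ is the vector of terminal angles, balance at the new nodes gives
$$2\vartheta_A-\vartheta_B=\alpha\cdot\vartheta,\qquad2\vartheta_B-\vartheta_A=\alpha'\cdot\vartheta.$$
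The flow on $AB$ is therefore $\chi\gamma\,h\cdot\vartheta/3$.

Build one such bridge for each function. Eliminating the new nodes adds $\chi S$ to the terminal Laplacian, where $S$ is symmetric, has zero row sums and does not depend on $\chi$. Join each pair of terminals with susceptance $1+\chi S_{ij}$, which is positive for small $\chi$. The reduced Laplacian is then that of the complete graph with unit susceptances. Up to an additive constant, $\vartheta=\iota/(n+1)$, which proves the lemma. ∎

*Sufficiency.* Take a solution of (4)–(5), and put
$$G_t=\Phi_t+\tfrac12|z_t|^2.$$
For $\theta\in\mathbb R_+^m$, write $z(\theta)=(\rho(\theta),\tau(\theta))=\sum_t\theta_tz_t$ and $\kappa(\theta)=\sum_t\theta_t\kappa^t$.

For a large integer $M$, build a market with one load, of slope $-M^{-2}$ and intercept $a>\max_tG_t$. Thus $\beta=M^{-2}$. There are three groups of generators.

- The first has outputs $\theta_1,\dots,\theta_m$ and fuel costs $a-G_t$. Its members share one fuel source of supply 1.
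- The second has outputs $y_0,\dots,y_M$, separate fuel sources and fuel cost $a$.
- The third has outputs $v_1,\dots,v_k$, separate fuel sources and fuel cost $a$. Each member is attached to the grid by its own spur line.

Facility $e$ is the spur, fuel arc, fuel supply or generating capacity of the generator with output $v_e$, as prescribed. In each case it imposes $v_e\le\kappa_e$. By Lemma 2, line limits can impose
$$|y_0-M\rho(\theta)|\le\tfrac1M,\qquad|y_i-\tau(\theta)+\rho(\theta)|\le\tfrac1M,\qquad|v_e-\kappa_e(\theta)|\le\tfrac1M$$
for $1\le i\le M$ and $1\le e\le k$. These constraints bound all outputs, so every other limit can be made too large to bind.

At every feasible point, total output is $M\tau(\theta)+O(1)$ and the sum of squared outputs is $M^2\rho(\theta)^2+O(M)$. The constants depend only on the plans and the given solution. Hence, with $P_\infty(\theta)=\sum_tG_t\theta_t-\frac12|z(\theta)|^2$,
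$$P=P_\infty(\theta)+O(1/M),\qquad TW=P_\infty(\theta)+\tfrac12\rho(\theta)^2+O(1/M). \tag{10}$$

The left side of (5) equals $G_t-z_t\cdot z_s+\frac12|z_s|^2$. Average (5) over $t$ with weights $\theta_t$, giving $t=0$ the weight $1-\sum_{t\ge1}\theta_t$. At any point feasible under $\kappa^s$, this yields
$$P_\infty(\theta)+\tfrac12|z(\theta)-z_s|^2\le\Phi_s+\lambda_s\cdot(\kappa(\theta)-\kappa^s)\le\Phi_s+O(1/M). \tag{11}$$

The $s$th unit vector is a feasible choice of $\theta$ under $\kappa^s$, and it has $P_\infty=\Phi_s$. By Lemma 1 and (10), the equilibrium therefore has $P_\infty(\theta)\ge\Phi_s-O(1/M)$. As $M\to\infty$, (11) now forces $P_\infty(\theta)\to\Phi_s$ and $z(\theta)\to z_s$. By (10), $TW(\kappa^s)\to w_s$ for every $s$. This proves Theorem 1. ∎

## Appendix B: Welfare Curves

*Proof of Theorem 2(a):* Apply Theorem 1 to $\kappa_1<\dots<\kappa_m$. Let $\omega_j$ be the weight in (8), and let $\Delta$ denote the change from $j-1$ to $j$. The two inequalities (5) for this pair give
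$$\lambda_j\Delta\kappa+\tfrac12(\Delta\rho)^2\le\Delta\Phi\le\lambda_{j-1}\Delta\kappa-\tfrac12(\Delta\rho)^2. \tag{12}$$

Put $W=\max_jw(\kappa_j)$ and $I_j=\Phi_j-\lambda_j\kappa_j$. By (6), $0\le I_j\le W$. By (12),
$$\Delta I=(\Delta\Phi-\lambda_j\Delta\kappa)+\kappa_{j-1}(\lambda_{j-1}-\lambda_j)\ge\tfrac12\omega_j(\Delta\rho)^2.$$
Thus $\sum\omega_j(\Delta\rho)^2\le2W$. Since $\rho_j^2\le2W/3$,
$$\sum\omega_j\big(\Delta(\rho^2/2)\big)^2\le4W^2/3.$$

Next, (12) and (6) give $0\le\kappa_{j-1}\Delta\Phi/\Delta\kappa\le\Phi_{j-1}$. Hence $\omega_j\Delta\Phi\le\Phi_j+\Phi_{j-1}$, and
$$\sum\omega_j(\Delta\Phi)^2\le\sum(\Phi_j^2-\Phi_{j-1}^2)\le W^2.$$
The claim follows from (4) and the triangle inequality, because $1+2/\sqrt3<2.2$. ∎

For a concave function $\psi$ with right derivative $\psi'$, let
$$\Gamma_\psi(\kappa,\kappa')=\psi(\kappa)+\psi'(\kappa)(\kappa'-\kappa)-\psi(\kappa').$$

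**Lemma 3:** If $\sigma=\|w\|$ is finite and positive, there is a concave nondecreasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$ such that, for all $\kappa,\kappa'>0$,
$$28\sigma^2\,\Gamma_\psi(\kappa,\kappa')\ge(w(\kappa')-w(\kappa))^2.$$

*Proof:* By (9) and Riesz's lemma, $\int H'^2\le\sigma^2/2$. Let $f(u)$ be the supremum of the averages of $|H'|$ over intervals containing $u$. The Hardy–Littlewood maximal theorem on the line [16] gives $\int f^2\le8\int H'^2\le4\sigma^2$.

Let $J(u)$ be the supremum of $\sum(\Delta H)^2$ over finite increasing sequences in $(-\infty,u]$. Then $0\le J\le\sigma^2$, and
$$J(u')-J(u)\ge(H(u')-H(u))^2\qquad(u<u').$$
The measure $\mu=6f^2\,du+4\,dJ$ has mass at most $28\sigma^2$. Define
$$\psi(\kappa)=\frac1{28\sigma^2}\int\min\{1,\kappa\exp(-u)\}\,d\mu(u).$$

Put $u_0=\ln\kappa$, $u_1=\ln\kappa'$ and $L=|u_1-u_0|$. Computing $\Gamma$ for each integrand gives
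$$28\sigma^2\,\Gamma_\psi(\kappa,\kappa')=\begin{cases}\displaystyle\int_{(u_0,u_1]}(\exp(u_1-u)-1)\,d\mu,&u_1>u_0,\\[3mm]\displaystyle\int_{[u_1,u_0]}(1-\exp(u_1-u))\,d\mu,&u_1<u_0.\end{cases}$$

Between $u_0$ and $u_1$ we have $f\ge|\Delta w|/L$. If $u_1>u_0$, the kernel has Lebesgue integral at least $L^2/2$, so the expression is at least $3(\Delta w)^2$. If $u_1<u_0$ and $L\le1$, the kernel has integral at least $L^2/3$, so the expression is at least $2(\Delta w)^2$.

It remains to treat $u_1<u_0$ with $L>1$. By the preceding estimate, the term $6f^2du$ on $[u_1,u_1+1]$ contributes at least $2(H(u_1+1)-H(u_1))^2$. On $[u_1+1,u_0]$ the kernel exceeds $1/2$, so $4\,dJ$ contributes at least $2(H(u_0)-H(u_1+1))^2$. The two contributions sum to at least $(\Delta w)^2$. ∎

*Proof of Theorem 2(b):* If $\|w\|=0$, take $\Phi=w$, $z=0$ and $\lambda=0$ in Theorem 1. Otherwise, with $\sigma$ and $\psi$ as in Lemma 3, set
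$$\Phi=\inf w-18\sigma+\sigma(4\psi-\psi^2),\qquad\lambda=\Phi',\qquad\rho=\tau=\sqrt{2(w-\Phi)}.$$
The function $\Phi$ is concave and nondecreasing, and (4) holds. Since $\sup w-\inf w\le\sigma$, we have $30\sigma\le\rho^2\le38\sigma$. By concavity,
$$\Phi(\kappa)-\lambda(\kappa)\kappa\ge\Phi(0)\ge38\sigma\ge\tfrac12|z|^2,$$
which is (5) for $t=0$.

For two positive capacities, $|\Delta\Phi|\le4\sigma|\Delta\psi|$. Lemma 3 and the Cauchy–Schwarz inequality then give
$$\Gamma_\Phi=\sigma(4-2\psi(\kappa))\Gamma_\psi+\sigma(\Delta\psi)^2\ge\frac{(\Delta w)^2}{14\sigma}+\frac{(\Delta\Phi)^2}{16\sigma}\ge\frac{(\Delta w-\Delta\Phi)^2}{30\sigma}.$$
Since $\Delta w-\Delta\Phi=\Delta(\rho^2/2)$ and $\rho^2\ge30\sigma$, the last expression is at least $(\Delta\rho)^2=\frac12|\Delta z|^2$. Thus (5) holds on every finite set of capacities. ∎

For the corollaries, note that (9) gives, for continuous piecewise linear $H$,
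$$\|w\|^2\le(\sup H-\inf H)\int|H'|+2\int H'^2. \tag{13}$$

*Proof of Corollary 1:* By (6) and (7), welfare on the range is at most $3/2$ times its value at the top. If the subintervals have logarithmic lengths $L_j$, Theorem 2(a) and (9) give
$$\delta^2\sum_j\max\{1,2/L_j\}\le3.3^2.$$
The upper bound follows because $\sum_j1/L_j\ge n^2/L$.

For the lower bound, let $H$ equal 1 outside the range. Inside, let it alternate linearly between $1$ and $1+\delta$ on $2n$ equal pieces. By (13), $\|w\|^2\le2n\delta^2+8n^2\delta^2/L$. When $\delta$ is the stated lower bound, this is at most $10/180^2<56^{-2}$, so Theorem 2(b) applies. ∎

*Proof of Corollary 2:* By (5) and (6), the optimal potential at $(1+\varepsilon)\kappa$ is at most twice that at $\kappa$. All three welfare values are therefore at most $3\,TW(\kappa)$. Both weights in (8) are at least $1/\varepsilon$, so Theorem 2(a) gives the upper bound.

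For the examples, put $\delta=\sqrt\varepsilon/160$. Assign the values $(1,1+\delta,1)$ or $(1+\delta,1,1+\delta)$ to the three capacities. Let $H$ be linear between them and constant outside. The two logarithmic lengths are at least $\varepsilon$ and $\varepsilon/2$, so (13) gives $\|w\|^2\le8\delta^2/\varepsilon<56^{-2}$. Apply Theorem 2(b), and note that $\delta/(1+\delta)>\sqrt\varepsilon/170$. ∎

## Appendix C: Combined Projects

We prove Theorem 3, identifying each plan with the set of projects built.

*Lower bound.* Let $\delta=2/(3(\sqrt{2k}+3))$ and
$$\nu_j=\delta\left(\sqrt{(k-j)/2}+\tfrac12\right),\qquad0\le j\le k.$$
Then $\nu_0+\delta=1/3$. For $j\ge1$ and $n=k-j$,
$$\nu_{j-1}-\nu_j=\frac{\delta}{2\big(\sqrt{(n+1)/2}+\sqrt{n/2}\big)}\ge\frac{\delta^2}{4\nu_j}. \tag{14}$$

Take any table with values in $[1-\delta,1]$. For a plan $S$ with $j$ projects, set
$$\Phi_S=1-\delta-\nu_j,\qquad\rho_S=\sqrt{2(w_S-\Phi_S)},\qquad\tau_S=\sqrt{2/3}.$$
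Then $\rho_S^2/2\in[\nu_j,\nu_j+\delta]$. Hence $\rho_S\le\tau_S$ and $\frac12|z_S|^2\le\frac23\le\Phi_S$.

Let $\lambda_S$ vanish on $S$ and be large off $S$. Then (5) holds for the index $t=0$ and for every plan $T\not\subseteq S$. If $T\subset S$ has $i<j$ projects,
$$\tfrac12|z_T-z_S|^2\le\big(\sqrt{\nu_i+\delta}-\sqrt{\nu_j}\big)^2\le\nu_i-\nu_j=\Phi_S-\Phi_T.$$
The second inequality is equivalent to $\delta^2\le4\nu_j(\nu_i-\nu_j)$, which follows from (14). By Theorem 1, the table is attainable.

*Upper bound.* Suppose the table that equals $1$ on sets of even size and $1-\delta$ on sets of odd size is attainable. Along a chain $\emptyset=S_0\subset\dots\subset S_k$, put $R_j=1-\Phi_{S_j}$. By (4), (6) and (7),
$$R_j\ge\tfrac12\rho_{S_j}^2,\qquad R_0\le\tfrac13,\qquad R_{j-1}-R_j\ge\tfrac12(\Delta\rho)^2.$$
It follows that
$$\big(\Delta(\rho^2/2)\big)^2\le(\Delta\rho)^2(R_{j-1}+R_j)\le2(R_{j-1}^2-R_j^2).$$
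At each step, (4) therefore gives
$$\delta\le R_{j-1}-R_j+\sqrt{2(R_{j-1}^2-R_j^2)}.$$
Summing and applying the Cauchy–Schwarz inequality yields $k\delta\le(1+\sqrt{2k})R_0\le(1+\sqrt{2k})/3$. ∎

## Appendix D: Small Expansions

*Proof of Theorem 4:* Apply Theorem 1 with $\kappa^1=\kappa$ and $\kappa^2=\kappa'$, and let $d=\rho_1-\rho_2$. By (7), $\Phi_2-\Phi_1\ge d^2/2$. By (5),
$$\varepsilon\lambda_1\cdot\kappa\ge\lambda_1\cdot(\kappa'-\kappa)\ge d^2.$$
From (4) and (6) we obtain
$$w_1\ge\tfrac32\rho_1^2+d^2/\varepsilon,\qquad w_1-w_2\le\rho_1d-d^2.$$
Since $6\Lambda(1+\Lambda/\varepsilon)=1$,
$$\Lambda w_1-(w_1-w_2)\ge\frac{3\Lambda}2\left(\rho_1-\frac d{3\Lambda}\right)^2\ge0.$$

For tightness, take $\kappa=1$, $\kappa'=1+\varepsilon$ and $d=3\Lambda<1$. Set
$$z_1=(1,1),\qquad\lambda_1=d^2/\varepsilon,\qquad\Phi_1=1+d^2/\varepsilon,$$
$$z_2=(1-d,1),\qquad\lambda_2=0,\qquad\Phi_2=\Phi_1+d^2/2.$$
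These values satisfy (5) and give equality in every estimate above. The table defined by (4) is attainable by Theorem 1. ∎

*Proof of Proposition 1:* The argument follows the ripple theorem of Granot and Veinott [17]. On a tree, line flows are determined by conservation alone. Represent each generator by an arc from its fuel intake to its bus. Add a root that feeds every fuel source and receives all consumption. Feasible points are now circulations with bounds on individual arcs, and $P$ is a sum of concave functions of the arc flows.

Let $f$ and $f'$ be optimal before and after the capacity $\kappa$ of arc $e$ is raised, with outputs $y$ and $y'$. Suppose first that $f+t(f'-f)$ respects the old capacity for some $t\in(0,1]$. By concavity it is optimal there, so $y'=y$ by Lemma 1, and welfare does not fall.

Otherwise $f$ saturates $e$, and $f'$ exceeds the old limit in the same direction. Thus $|f'_e-f_e|\le\varepsilon\kappa$. Since $q\ge0$, no arc carries more than $Y=\sum_iy_i$ under $f$, so $\kappa\le Y$.

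Decompose $f'-f$ into simple cycles that agree with it in sign on every arc. Let $C$ be the sum of the cycles that avoid $e$, and $C'$ the sum of the others. Then $f+C$ is feasible before the expansion and $f+C'$ is feasible after it. Concavity on each arc gives
$$P(f+C)+P(f+C')\ge P(f)+P(f').$$
Hence $f+C'$ is optimal after the expansion. The cycles in $C'$ have total weight $|f'_e-f_e|$, so uniqueness gives $|y_i'-y_i|\le\varepsilon Y$ for every $i$. As the optimal potential does not fall, the welfare loss is at most
$$\tfrac\beta2(|y|^2-|y'|^2)\le\beta\,y\cdot(y-y')\le\varepsilon\beta Y^2.$$
Finally, (5) with $t=0$ gives $\beta Y^2\le2\,TW(\kappa)$. ∎
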